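# A Short Proof of the Greedy Bounds for α-bisubmodular Maximization under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

For a nonnegative α-bisubmodular function under a matroid constraint, the greedy algorithm is known to reach 1/2 of the optimum if the function is monotone, and α/(2α+1) of the optimum without monotonicity if 0 < α ≤ 1. We prove the first bound by a single induction, whose step is one use of the augmentation axiom followed by three inequalities. The argument needs no exchange lemma, no extension of the optimum to a base and no construction of intermediate solutions. With one further estimate, the same induction gives the second bound. The algorithm and its running time are unchanged.

**Keywords:** α-bisubmodular function; k-submodular function; Greedy algorithm; Matroid

**2010 Mathematics Subject Classification:** 90C27; 68W25; 05B35

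## 1 Introduction

Fix a set $E$ of $n$ elements and a number $\alpha\in[0,1]$. Write $3^E$ for the family of ordered pairs of disjoint subsets of $E$. For $\mathrm x=(X_1,X_2)$ and $\mathrm y=(Y_1,Y_2)$ in $3^E$, put $U_i=X_i\cup Y_i$ and define a meet and two joins by

$$
\mathrm x\sqcap \mathrm y=(X_1\cap Y_1,\,X_2\cap Y_2),\qquad
\mathrm x\sqcup \mathrm y=(U_1\setminus U_2,\,U_2\setminus U_1),\qquad
\mathrm x\,\dot\sqcup\, \mathrm y=(U_1,\,U_2\setminus U_1).
$$

Following Huber, Krokhin and Powell [5, 2014], we say that $f:3^E\to\mathbb R$ is *α-bisubmodular* when all $\mathrm x,\mathrm y$ satisfy

$$
f(\mathrm x)+f(\mathrm y)\ \ge\ f(\mathrm x\sqcap \mathrm y)+\alpha f(\mathrm x\sqcup \mathrm y)+(1-\alpha)f(\mathrm x\,\dot\sqcup\, \mathrm y). \tag{1.1}
$$

Taking $\alpha=1$ gives the bisubmodular functions, which are the $k$-submodular functions with $k=2$.

Fisher, Nemhauser and Wolsey [4, 1978] proved that greedy has ratio 1/2 for a monotone submodular set function over a matroid. The classical argument evaluates the function on the union of the greedy and optimal solutions. In $3^E$ that union need not exist, because the two solutions may put the same element on different sides. Work on $k$-submodular functions therefore turns the optimum into the algorithm's output one element at a time. This was done by Ward and Živný [13, 2016] and Iwata, Tanigawa and Yoshida [6, 2016] without constraints, and by Ohsaka and Yoshida [9, 2015] under size constraints.

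Sakaue [10, 2017] carried this method over to matroids and obtained ratio 1/2 for monotone $k$-submodular functions. Sun, Liu and Li [11, 2022] obtained 1/3 without monotonicity, and Niu et al. [8, 2023] used Sakaue's construction to analyze a faster algorithm. Randomized algorithms of Chen et al. [2, 2026] and Wang, Wang and Yang [12, 2026] have since raised 1/3 to $\sqrt2-1$ and $0.48$. For α-bisubmodular functions, the article [1] follows Sakaue's argument to prove its main theorem, the monotone ratio 1/2, and also the non-monotone ratio $\alpha/(2\alpha+1)$.

In this paper we give a simpler proof of both theorems of [1]. The simplest earlier proof we know is the one shared by [1] and [10], and it has four parts:

1. a lemma showing that some optimal solution is supported on a base;
2. an exchange lemma for bases;
3. a recursive construction of two interleaved sequences $\mathrm o^{j-1/2}$ and $\mathrm o^j$, with a check that each $\mathrm o^j$ is supported on a base and extends the $j$th greedy solution;
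4. an estimate of the loss at each step, summed along the sequence.

Our proof removes the first three parts and keeps only the local inequalities of the fourth. It compares the $j$th greedy solution with an arbitrary feasible solution of size $j$, after adding the same disjoint remainder $\mathrm z$ to both. The sums need not be feasible, so no exchange is required.

Two earlier ideas are close to this one. Kleinberg, Ryu and Tardos [7, 2022] analyze greedy for ordered-submodular functions, under a length constraint, by an induction on a greedy prefix followed by a suffix of the optimum. Our inequality (3.1) has the same shape, with the fixed suffix replaced by an arbitrary remainder. Conforti and Cornuéjols [3, 1984], working with set functions, order an optimal base so that its $j$th element is available to greedy in round $j$. Unrolling our induction would produce such an order. Our contribution is the observation that, once the remainder is arbitrary, one induction handles both the matroid and the conflicts between sides. The proof relies on no result from these papers.

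We use a matroid $(E,\mathcal I)$ only through the axioms for its family $\mathcal I\subseteq 2^E$ of independent sets:

- **(M1)** The empty set is independent.
- **(M2)** Subsets of independent sets are independent.
- **(M3)** For independent $A,B$ with $|A|<|B|$, some $e\in B\setminus A$ makes $A\cup\{e\}$ independent.

The rank $r$ is the largest size of an independent set.

## 2 Preliminaries

We regard $\mathrm x=(X_1,X_2)$ as the set of *labelled elements* $(e,i)$ with $e\in X_i$. Its *support* is $\mathrm{supp}(\mathrm x)=X_1\cup X_2$, its *size* is $|\mathrm{supp}(\mathrm x)|$, and $0=(\emptyset,\emptyset)$. Two members of $3^E$ are *disjoint* if their supports are disjoint. In that case their union lies in $3^E$ and is written $\mathrm x+\mathrm y$. A single labelled element is treated as a member of $3^E$ of size one. The function $f$ is *monotone* if $f(\mathrm x)\le f(\mathrm x+\mathrm y)$ for all disjoint $\mathrm x,\mathrm y$.

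If $\mathrm u,\mathrm v,\mathrm w$ are pairwise disjoint, then $\mathrm u+\mathrm v$ and $\mathrm u+\mathrm w$ have meet $\mathrm u$, and both of their joins equal $\mathrm u+\mathrm v+\mathrm w$. So the following is a special case of (1.1):

$$
f(\mathrm u+\mathrm v+\mathrm w)+f(\mathrm u)\ \le\ f(\mathrm u+\mathrm v)+f(\mathrm u+\mathrm w). \tag{2.1}
$$

Call $\mathrm x$ *feasible* if $\mathrm{supp}(\mathrm x)\in\mathcal I$. The problem is to maximize a nonnegative α-bisubmodular function $f$, defined on all of $3^E$, over the feasible $\mathrm x$. Let $IO$ be the time for one independence test and $EO$ the time for one evaluation of $f$. We analyze the algorithm of [1, 10].

**The GREEDY algorithm**

- **Step 1.** Set $\mathrm s^0=0$, and perform Steps 2 and 3 for $j=1,\dots,r$.
- **Step 2.** List the *candidates* of round $j$: the labelled elements $a$, disjoint from $\mathrm s^{j-1}$, for which $\mathrm s^{j-1}+a$ is feasible.
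- **Step 3.** Choose a candidate $a$ maximizing $f(\mathrm s^{j-1}+a)$, breaking ties arbitrarily, and set $\mathrm s^j=\mathrm s^{j-1}+a$.
- **Step 4.** Output $\mathrm s=\mathrm s^r$.

By (M3), every round has a candidate. Thus $\mathrm s^j$ is feasible and has size $j$. Each round takes at most $n$ independence tests and $2n$ evaluations, so the running time is $O(rn(IO+EO))$ whether or not $f$ is monotone. Only the approximation ratios remain to be proved.

## 3 Monotone case

This section proves the main theorem of [1].

**Theorem 3.1.** Let $\alpha\in[0,1]$, and let $f:3^E\to\mathbb R_{\ge0}$ be monotone and α-bisubmodular. In time $O(rn(IO+EO))$, GREEDY finds a feasible $\mathrm s$ with $f(\mathrm s)\ge\frac12 f(\mathrm o)$ for every feasible $\mathrm o$.

*Proof.* We show by induction on $j=0,\dots,r$ that

$$
f(\mathrm x+\mathrm z)\ \le\ f(\mathrm s^j+\mathrm z)+f(\mathrm s^j) \tag{3.1}
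$$

for every feasible $\mathrm x$ of size $j$ and every $\mathrm z\in3^E$ disjoint from both $\mathrm x$ and $\mathrm s^j$. For $j=0$ this says that $f(0)\ge0$.

Let $j\ge1$. Since $\mathrm x$ is larger than $\mathrm s^{j-1}$, (M3) lets us write $\mathrm x=\mathrm x'+a$, where $a$ is a candidate of round $j$. Then $\mathrm x'$ is feasible of size $j-1$, and $a+\mathrm z$ is disjoint from both $\mathrm x'$ and $\mathrm s^{j-1}$. Hence

$$
\begin{aligned}
f(\mathrm x+\mathrm z)
&\le f(\mathrm s^{j-1}+a+\mathrm z)+f(\mathrm s^{j-1}) &&\text{by induction, applied to $\mathrm x'$ and $a+\mathrm z$,}\\
&\le f(\mathrm s^{j-1}+\mathrm z)+f(\mathrm s^{j-1}+a) &&\text{by (2.1),}\\
&\le f(\mathrm s^{j}+\mathrm z)+f(\mathrm s^{j}) &&\text{by monotonicity and the greedy choice.}
\end{aligned}
$$

This proves (3.1). Taking $\mathrm x=\mathrm o$ and $\mathrm z=0$, with $j$ the size of $\mathrm o$, gives $f(\mathrm o)\le 2f(\mathrm s^j)\le 2f(\mathrm s)$. □

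## 4 Non-monotone case

Monotonicity was used above only to pass from $\mathrm s^{j-1}+\mathrm z$ to $\mathrm s^j+\mathrm z$, and from $\mathrm s^j$ to $\mathrm s$. Without it, the first passage loses at most $1/\alpha$ times the greedy gain, and the second still loses nothing. We derive this from (1.1) by comparing the two labels of one element, which is also how the loss is bounded in [1].

**Theorem 4.1.** Let $\alpha\in(0,1]$, and let $f:3^E\to\mathbb R_{\ge0}$ be α-bisubmodular. In time $O(rn(IO+EO))$, GREEDY finds a feasible $\mathrm s$ with $f(\mathrm s)\ge\frac{\alpha}{2\alpha+1}f(\mathrm o)$ for every feasible $\mathrm o$.

*Proof.* For $1\le j\le r$, put $g_j=f(\mathrm s^j)-f(\mathrm s^{j-1})$. We claim that, for every $\mathrm z$ disjoint from $\mathrm s^j$,

$$
g_j\ge0\qquad\text{and}\qquad f(\mathrm s^{j-1}+\mathrm z)\le f(\mathrm s^j+\mathrm z)+g_j/\alpha. \tag{4.1}
$$

Let $e\in E$ be the element chosen in round $j$. Put $\mathrm u=\mathrm s^{j-1}+\mathrm z$ and $d_i=f(\mathrm u+(e,i))-f(\mathrm u)$ for $i=1,2$. Both $(e,1)$ and $(e,2)$ are candidates of round $j$, so (2.1) and the greedy choice give

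$$
d_i\ \le\ f(\mathrm s^{j-1}+(e,i))-f(\mathrm s^{j-1})\ \le\ g_j .
$$

On the pair $\mathrm u+(e,1)$, $\mathrm u+(e,2)$, the operations $\sqcap$ and $\sqcup$ give $\mathrm u$, while $\dot\sqcup$ gives $\mathrm u+(e,1)$. For this pair, (1.1) therefore reads $\alpha d_1+d_2\ge0$. It follows that $(1+\alpha)g_j\ge0$, and then that

$$
-d_1\le d_2/\alpha\le g_j/\alpha,\qquad -d_2\le\alpha d_1\le\alpha g_j\le g_j/\alpha .
$$

Since $f(\mathrm s^j+\mathrm z)-f(\mathrm s^{j-1}+\mathrm z)$ is one of $d_1,d_2$, this proves (4.1).

Now we show by induction, for the same $\mathrm x$ and $\mathrm z$ as in (3.1), that

$$
f(\mathrm x+\mathrm z)\ \le\ f(\mathrm s^j+\mathrm z)+\bigl(1+\tfrac1\alpha\bigr)f(\mathrm s^j).
$$

The case $j=0$ again follows from $f(0)\ge0$. For $j\ge1$, write $\mathrm x=\mathrm x'+a$ as before. Then

$$
\begin{aligned}
f(\mathrm x+\mathrm z)
&\le f(\mathrm s^{j-1}+a+\mathrm z)+f(\mathrm s^{j-1})+\tfrac1\alpha f(\mathrm s^{j-1}) &&\text{by induction,}\\
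&\le f(\mathrm s^{j-1}+\mathrm z)+f(\mathrm s^{j-1}+a)+\tfrac1\alpha f(\mathrm s^{j-1}) &&\text{by (2.1),}\\
&\le f(\mathrm s^{j}+\mathrm z)+f(\mathrm s^{j})+\tfrac1\alpha f(\mathrm s^{j}) &&\text{by (4.1) and the greedy choice.}
\end{aligned}
$$

Take $\mathrm x=\mathrm o$ and $\mathrm z=0$, with $j$ the size of $\mathrm o$. All the gains are nonnegative, so $f(\mathrm o)\le(2+\frac1\alpha)f(\mathrm s^j)\le(2+\frac1\alpha)f(\mathrm s)$. □

## 5 Conclusion

Both guarantees of [1], with the same running time, follow from the defining inequality and the matroid axioms by induction on the size of the competing solution.

The argument also applies with $k$ labels, at a cost of $kn$ evaluations per round. Every $k$-submodular function satisfies (2.1), so Section 3 proves Sakaue's ratio 1/2 for nonnegative monotone $k$-submodular functions [10] without change. For $k\ge2$, $k$-submodularity gives $d_i+d_l\ge0$ for distinct labels $i,l$. This yields (4.1) with $\alpha=1$, and hence the ratio 1/3 of [11] for nonnegative functions that need not be monotone.

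## References

[1] Approximation Algorithms for α-bisubmodular Function Maximization subject to matroid constraint. Research article; the copy consulted gives no authors or date.

[2] Chen S, Chen S, Gao S, Jiang Z, Wang C, Yang W. (2026). Beyond 1/3-approximation: random greedy for constrained k-submodular maximization. arXiv:2609.15677.

[3] Conforti M, Cornuéjols G. (1984). Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. Discrete Applied Mathematics, 7(3): 251–274.

[4] Fisher M L, Nemhauser G L, Wolsey L A. (1978). An analysis of approximations for maximizing submodular set functions—II. Mathematical Programming Study, 8: 73–87.

[5] Huber A, Krokhin A, Powell R. (2014). Skew bisubmodularity and valued CSPs. SIAM Journal on Computing, 43(3): 1064–1084.

[6] Iwata S, Tanigawa S, Yoshida Y. (2016). Improved approximation algorithms for k-submodular function maximization. Proceedings of SODA: 404–413.

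[7] Kleinberg J, Ryu E, Tardos É. (2022). Ordered submodularity and its applications to diversifying recommendations. arXiv:2203.00233.

[8] Niu S, Liu Q, Zhou Y, Li M. (2023). Fast algorithms for k-submodular maximization subject to a matroid constraint. arXiv:2307.13996.

[9] Ohsaka N, Yoshida Y. (2015). Monotone k-submodular function maximization with size constraints. Advances in Neural Information Processing Systems, 28: 694–702.

[10] Sakaue S. (2017). On maximizing a monotone k-submodular function subject to a matroid constraint. Discrete Optimization, 23: 105–113.

[11] Sun Y, Liu Y, Li M. (2022). Maximization of k-submodular function with a matroid constraint. Proceedings of TAMC: 1–10.

[12] Wang Z, Wang Y, Yang W. (2026). An analytic 0.48-approximation for non-monotone k-submodular maximization under a matroid constraint. arXiv:2610.20140.

[13] Ward J, Živný S. (2016). Maximizing k-submodular functions and beyond. ACM Transactions on Algorithms, 12(4): 1–26.
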